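# A Dichotomy for the Gao–Zhou Shrinking Projection Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Zhou proposed a shrinking projection method for continuous variational inequalities satisfying two sign conditions. They asserted that, in every uniformly convex and uniformly smooth Banach space, it converges to the generalized projection of the starting point onto the solution set. We determine in which of these spaces this is true for solvable problems, given any of their weight sequences other than the constant sequence 1. In dimension at least three there are two possibilities. If the Hessian of the squared norm exists and is Lipschitz and uniformly positive definite on the unit sphere, the assertion holds for all starting points of small relative error. In every other case, including $L^p$ with $p\ne2$, the method can start at a unit vector arbitrarily near the asserted limit and converge to a point arbitrarily near zero. This dichotomy fails in dimension two. For unrestricted starting points, the assertion holds exactly in Hilbert spaces.

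**Keywords:** shrinking projection method; variational inequalities; duality mapping; smoothness of norms

**Classification:** AMS(2020) 47J25; 47J20; 46B20; 46C15

## 1 Introduction and preliminaries

In what follows, $X$ is a real, uniformly convex and uniformly smooth Banach space. Its duality mapping $J:X\to X^*$, the derivative of $\frac12\|\cdot\|^2$, is a homogeneous, strictly monotone homeomorphism. For a closed convex set $C\subset X$ and $T:C\to X^*$, let $VI(C,T)$ be the set of $q\in C$ with

$$\langle Tq,u-q\rangle\ge0,\quad\forall\,u\in C.\tag{1}$$

We call this problem *admissible* if $T$ is continuous, $VI(C,T)\ne\emptyset$, and, for a given $\beta>0$,

$$\langle Tx,J^{-1}(Jx-\beta Tx)\rangle\ge0,\quad\forall\,x\in C,\tag{2}$$

$$\langle Tx,q\rangle\le0,\quad\forall\,x\in C,\ q\in VI(C,T).\tag{3}$$

Put $V_2(x,u)=\|x\|^2-2\langle Jx,u\rangle+\|u\|^2$. The generalized projection $\pi_CJx$ is the minimizer of $V_2(x,\cdot)$ on $C$. We write $Gx=\pi_C(Jx-\beta Tx)$.

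Fan [1] studied a Mann iteration under (2) and (3) with $J-\beta T$ compact. To replace compactness by continuity, Gao and Zhou [2] introduced the method

$$\begin{cases}x_0\in X,\quad C_1=C,\quad x_n=\pi_{C_n}Jx_0,\\ y_n=(1-\alpha_n)x_n+\alpha_nGx_n,\\ C_{n+1}=\{u\in C_n:V_2(y_n,u)\le V_2(x_n,u)\},\quad n\ge1.\end{cases}\tag{4}$$

The *weights* always satisfy $\alpha_n\in(0,1]$ and $\liminf\alpha_n>0$. The main theorem of [2] contains the following statement.

**Assertion** [2, Theorem 2] For every admissible problem and every $x_0$, the sequence (4) converges strongly to $\bar x:=\pi_{VI(C,T)}Jx_0$.

Its proof uses the convexity of $V_2(\cdot,q)$, which is stated in [2, Lemma 3] and attributed there to [3]. This convexity is clear in Hilbert spaces, but in general $\langle Jx,q\rangle$ is a nonlinear function of $x$.

**Question** In which spaces is the Assertion true? In which spaces is it true at least when $x_0$ is close to $\bar x$, and how large can the error be in the others?

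We answer the first question in all dimensions and the second in dimension at least three. The relevant property is the following.

**Definition** The space $X$ is *regular* if $J$ is Fréchet differentiable on $X\setminus\{0\}$, its derivative $J'$ is Lipschitz in operator norm on the unit sphere, and there is $m>0$ with $\langle J'(x)h,h\rangle\ge m\|h\|^2$ for all $x\neq0$ and $h\in X$.

A regular space is isomorphic to a Hilbert space, since $J'(x)$ defines an equivalent inner product.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [4]. Banach space methods of this kind usually average in $X^*$, as in [5, 6], and then the difficulty does not arise. The closest earlier work we know is that of Bauschke and Borwein [7], who give criteria for the separate convexity of Bregman distances of sufficiently differentiable functions. Here no second derivative is assumed. Its existence is deduced from the behavior of (4), using only the steps that (2) and (3) permit.

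Three classical ideas lie behind the proof: the Blaschke–Kakutani characterization of Hilbert spaces [8], the study of a convex function through its sections [9], and the characterization of parabolas by the position of the mean value point [10]. We do not use results from these three sources.

We need the following standard properties of $\pi_C$ (see [11, 12]).

(i) A point $u\in C$ equals $\pi_CJx$ exactly when $\langle Jx-Ju,u-v\rangle\ge0$ for all $v\in C$. In particular, $VI(C,T)$ is the fixed point set of $G$.

(ii) $V_2(\pi_CJx,v)\le V_2(x,v)-V_2(x,\pi_CJx)$ for all $v\in C$.

(iii) $\pi_C$ is continuous.

**Lemma 1** [12] If $V_2(u_n,v_n)\to0$ and one of the two sequences is bounded, then $\|u_n-v_n\|\to0$.

**Lemma 2** For an admissible problem, $VI(C,T)$ is closed and convex, and it contains $0$ if $C$ does. Let $x\in C$, $q\in VI(C,T)$, $\phi=\beta Tx$ and $z=J^{-1}(Jx-\phi)$. Then

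$$V_2(Gx,q)\le V_2(z,q)=V_2(x,q)-V_2(x,z)-2|\langle\phi,z\rangle|-2|\langle\phi,q\rangle|.\tag{5}$$

**Proof** If $x\in C$ and $\langle Tx,x\rangle\le0$, then (2) gives $\langle Jx-Jz,x-z\rangle\le0$, so $Tx=0$. Together with (3), this shows that
$$VI(C,T)=\{q\in C:\langle Tu,q\rangle\le0\ \text{for all }u\in C\},$$
which proves the first statement. Formula (5) follows from (ii), (2), (3) and the identity
$$V_2(x,q)-V_2(z,q)-V_2(x,z)=2\langle\phi,z-q\rangle.\qquad\square$$

The next lemma is essentially the part of the argument in [2] that is valid in every $X$.

**Lemma 3** Suppose that, for an admissible problem, all the sets $C_n$ are defined and $D=\bigcap_nC_n\ne\emptyset$. Then $x_n\to x^*:=\pi_DJx_0$, and $x^*\in VI(C,T)$. In particular, $x^*=\bar x$ if $\bar x\in D$. If $0\in C$, the hypothesis always holds, with $0\in D$.

**Proof** The sets $C_n$ are closed, convex and decreasing, so $V_2(x_0,x_n)$ is nondecreasing and bounded. By (ii),
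$$V_2(x_n,x_l)\le V_2(x_0,x_l)-V_2(x_0,x_n),\quad l\ge n.$$
Hence $\{x_n\}$ is Cauchy by Lemma 1. Its limit $x^*$ lies in $D$ and minimizes $V_2(x_0,\cdot)$ there.

Since $V_2(y_n,x^*)\le V_2(x_n,x^*)\to0$, we have $y_n\to x^*$. Thus $Gx_n-x_n\to0$ and $Gx^*=x^*$.

If $0\in C$, then (5) gives $\|Gx_n\|\le\|x_n\|$. Therefore $\|y_n\|\le\|x_n\|$, and $0\in C_n$ for all $n$ by induction. $\square$

When the weights are not all equal to 1, we let $k$ be the first index with $\alpha_k<1$ and put $\alpha=\alpha_k$. All our counterexamples come from the following construction.

**Lemma 4** Let $x\ne z$, $\phi=Jx-Jz$ and $y=(1-\alpha)x+\alpha z$. Suppose that $q\ne0$ and

$$\langle\phi,z\rangle\ge0,\qquad\langle\phi,q\rangle=0,\qquad V_2(y,q)>V_2(x,q).\tag{6}$$

Let $C$ be any closed convex set containing $q$ and the arc $\gamma(t)=J^{-1}(Jz+t\phi)$, $0\le t\le1$. Then there is an admissible problem on $C$, with $\beta=1$ and $VI(C,T)=C\cap\mathbb Rq$, such that for $x_0=x$ the set $C_{k+1}$ contains no point $sq$ with $s\ge1$.

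**Proof** The function $\langle\phi,\gamma(t)\rangle$ is strictly increasing, so $\langle\phi,x\rangle>0$. Put $L=\mathbb Rq$. Choose a continuous $\chi:X\to[0,1]$ that equals 1 near $x$ and vanishes where $\langle\phi,\cdot\rangle\le0$. Define
$$\psi(u)=\chi(u)\phi+(1-\chi(u))(Ju-J\pi_LJu).$$
By (i) and strict monotonicity, $\psi(u)$ annihilates $L$, and $\langle\psi(u),u\rangle>0$ for $u\notin L$.

Set $T_0=0$ on $L$ and $T_0u=Ju-J\pi_{\ker\psi(u)}Ju$ elsewhere. Off $L$ we have $T_0u=\lambda(u)\psi(u)$, where $\lambda(u)>0$ is the unique zero of the strictly decreasing function
$$\lambda\mapsto\langle\psi(u),J^{-1}(Ju-\lambda\psi(u))\rangle.$$
This function is jointly continuous in $(u,\lambda)$, so $T_0$ is continuous off $L$. If $u\to l\in L$, then $V_2(u,\pi_{\ker\psi(u)}Ju)\le V_2(u,l)\to0$, and Lemma 1 gives $T_0u\to0$. Thus $T_0$ is continuous on $X$.

For any continuous $\nu:X\to(0,1]$, the operator $T=\nu T_0$ satisfies (2). A solution $u$ satisfies $0\le\langle Tu,q-u\rangle=-\langle Tu,u\rangle$, so it lies in $L$. Hence $VI(C,T)=C\cap L$, and (3) holds.

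It remains to choose $\nu$. Take a small $\eta>0$ and put $t_1=1$. For $i<k$, let $s_i=t_i-\eta$. The half-space
$$\{u:V_2(\gamma(s_i),u)\le V_2(\gamma(t_i),u)\}$$
has normal $\phi$, contains $\gamma(s_i)$ in its interior, and omits $\gamma(t_i)$. It therefore equals $\{u:\langle\phi,u-\gamma(t_{i+1})\rangle\le0\}$ for some $t_{i+1}\in(s_i,t_i)$. Finally, put $s_k=0$.

For small $\eta$, the distinct points $\gamma(t_1),\dots,\gamma(t_k)$ lie where $\chi=1$. Also $\lambda(\gamma(t_i))\ge t_i$, because $\langle\phi,z\rangle\ge0$. So we can choose $\nu$ with $T\gamma(t_i)=(t_i-s_i)\phi$ for $i\le k$. By (i) and induction, $x_i=\gamma(t_i)$ and $Gx_i=\gamma(s_i)$ for $i\le k$.

As $\eta\to0$ we have $x_k\to x$ and $y_k\to y$. By (6), the $k$th half-space omits $q$ when $\eta$ is small. It contains $0$, since $\langle Jx_k-Jz,z\rangle\ge0$ implies $\|z\|\le\|x_k\|$. Hence it omits $sq$ for all $s\ge1$. $\square$

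## 2 Main results

**Theorem 1** Let $\dim X\ge3$, and fix weights that are not all equal to 1.

(a) If $X$ is regular, there is $\rho>0$, depending only on $X$, with the following property. For every admissible problem and every $x_0$ with $\|x_0-\bar x\|\le\rho\|x_0\|$, the sequence (4) is well defined and converges strongly to $\bar x$.

(b) If $X$ is not regular, then for every $\varepsilon>0$ there are an admissible problem and a point $x_0$ for which (4) converges strongly to a solution $x^*$, and
$$\|x_0\|=1,\qquad\|x_0-\bar x\|<\varepsilon,\qquad\|x^*\|<\varepsilon.$$
One can take $C=X$. One can also take $C$ compact, so that $J-\beta T$ is compact.

**Proof** 1) *Proof of (a).*

The case $x_0=0$ follows from Lemma 3. Otherwise take $\rho<1/2$, so that $\bar x\ne0$. By homogeneity we may assume $\|\bar x\|=1$.

The operator $J'(u)$ is symmetric, depends only on $u/\|u\|$, and satisfies $J'(u)u=Ju$. Hence $V_2(\cdot,\bar x)$ has derivative $2J'(u)(u-\bar x)$ at $u\neq0$. Let $\Lambda>0$ be a Lipschitz constant of $J'$ on $\{\|u\|\ge1/2\}$. On this set,
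$$\langle J'(u)(u-\bar x)-J'(v)(v-\bar x),u-v\rangle\ge(m-\Lambda\|v-\bar x\|)\|u-v\|^2.$$
So $V_2(\cdot,\bar x)$ is convex on the ball $B$ with center $\bar x$ and radius $\min\{1/2,m/\Lambda\}$. By Lemma 1, for $\rho$ small in terms of $X$ alone,
$$W:=\{u:V_2(u,\bar x)\le V_2(x_0,\bar x)\}\subset B.$$

Suppose that $\bar x\in C_n$. Then $x_n\in W$ by (ii), and $V_2(Gx_n,\bar x)\le V_2(x_n,\bar x)$ by (5). Convexity on $B$ gives $\bar x\in C_{n+1}$. Lemma 3 now proves (a).

2) *Reduction of (b) to an inequality.*

For $0<\epsilon<1/2$, consider the following condition, in which $y=(1-\alpha)x+\alpha z$.

$(Q_\epsilon)$ If $x\ne z$, $\langle Jx-Jz,z\rangle\ge0$, $\langle Jx-Jz,v\rangle=0$ and $\|v-x\|\le\epsilon\|x\|$, then
$$2\epsilon\langle Jx-Jy,v\rangle\le\|x\|^2-\|y\|^2.$$

Suppose that $x,z,v$ violate it, and scale them so that $\|x\|=1$. Then (6) holds with $q=\epsilon v$. Apply Lemma 4, taking for $C$ either $X$ or the compact set $\overline{\operatorname{conv}}(\gamma([0,1])\cup\{0,v\})$.

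By Lemmas 3 and 4, $x_n\to x^*=sq$ with $s<1$, and $V_2(x,x^*)\le V_2(x,0)$. Since $\langle Jx,q\rangle>0$, the last inequality forces $s\ge0$. Thus $\|x^*\|\le2\epsilon$. On the other hand, $v$ is a solution, so $V_2(x,\bar x)\le V_2(x,v)\le5\epsilon$.

By Lemma 1, the conclusion of (b) follows if $(Q_\epsilon)$ fails for every $\epsilon$. We therefore assume $(Q_\epsilon)$ for one $\epsilon$ and prove that $X$ is regular. From now on, $K$ denotes positive constants that depend only on $X,\alpha,\epsilon$ and may change from line to line. Put
$$A=\{u:\tfrac12\le\|u\|\le2\},\qquad ju=\frac{Ju}{\|u\|},\qquad d(a,b)=\|b\|-\|a\|-\langle ja,b-a\rangle.$$
Then $j$ is the derivative of the norm, and $0\le d(a,b)=\|b\|-\langle ja,b\rangle\le2\|a-b\|$.

3) *There are $\ell,\theta\in(0,1/2)$ with the following property. If $a,b\in A$ and $\|a-b\|\le\ell$, then some $c=a+t(b-a)$ with $t\in[\theta,1-\theta]$ and some $\lambda\in\mathbb R$ satisfy*

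$$\|jc-(1-\lambda)ja-\lambda jb\|\le Kd(a,b),\qquad|\lambda|+|1-\lambda|\le1+K\|a-b\|.\tag{7}$$

Write $d=d(a,b)$. If $d=0$, then $a$ and $b$ lie on one ray and the claim is trivial. Otherwise, let $x$ be the positive multiple of $a$ with $\|x\|=\|b\|^2/(\|b\|-d)$, and put
$$y=(1-\alpha)x+\alpha b,\qquad\phi=Jx-Jb,\qquad\psi=Jx-Jy.$$
The choice of $x$ gives $\langle\phi,b\rangle=0$. For small $\ell$ we have
$$d\le\|x\|-\|b\|\le2d,\qquad\|x-b\|\le6\|a-b\|,\qquad\|b\|-d\le\langle ja,y\rangle\le\|y\|\le\|x\|.$$
The point $y$ is a positive multiple of some $c=a+t(b-a)$, and $t\to\alpha$ uniformly as $\ell\to0$. This provides $\theta$.

The displayed estimates give $\|x\|^2-\|y\|^2\le Kd$ and $\langle\psi,b\rangle\ge\|b\|(\|b\|-\|y\|)\ge-4d$. Assume $6\ell\le\epsilon/4$. Apply $(Q_\epsilon)$ with $z=b$ and $v=b+w$, where $w\in\ker\phi$ and $\|w\|\le\epsilon/4$. It shows that the restriction of $\psi$ to $\ker\phi$ has norm at most $Kd$. By the Hahn–Banach theorem, $\|\psi-\lambda\phi\|\le Kd$ for some $\lambda$.

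By monotonicity of $J$ and the choice of $x$,
$$0\le\langle\psi,x-b\rangle\le\langle\phi,x-b\rangle,\qquad\langle\phi,x-b\rangle=\langle\phi,x\rangle\ge\|x\|(\|x\|-\|b\|)\ge d/2.$$
Evaluating $\psi-\lambda\phi$ at $x-b$ therefore shows that $\lambda$ is within $K\|a-b\|$ of $[0,1]$.

Finally, $\psi-\lambda\phi=(1-\lambda)Jx+\lambda Jb-Jy$. Here $Jx$ and $Jy$ are within $2d$ of $\|b\|ja$ and $\|b\|jc$, respectively. This proves (7).

4) *If $[a,b]\subset A$, $\|a-b\|\le\ell$, $0\le t\le3/4$ and $\langle ja-jb,w\rangle=0$, then*

$$|\langle j(a+t(b-a))-ja,w\rangle|\le K\|w\|\,d(a,b).\tag{8}$$

Put $u_s=a+s(b-a)$, $N(s)=\|u_s\|$ and $F(s)=\langle ju_s-ja,w\rangle$. Start from $I_0=[0,1]$. Divide $I_n=[l_n,r_n]$ at the point that step 3 provides for the pair $(u_{l_n},u_{r_n})$, and let $I_{n+1}$ be a part containing $t$. Then $|I_n|\le(1-\theta)^n$.

Since $l_n\le3/4$, we have $r_n-s\le4|I_n|(1-s)$ for $s\in I_n$. As $N$ is convex,
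$$d(u_{l_n},u_{r_n})=\int_{I_n}(r_n-s)\,dN'(s)\le4|I_n|\int_0^1(1-s)\,dN'(s)=4|I_n|\,d(a,b).$$
Let $M_n=\max\{|F(l_n)|,|F(r_n)|\}$. Then $M_0=0$, and (7) gives
$$M_{n+1}\le(1+K|I_n|)M_n+K|I_n|\,\|w\|\,d(a,b).$$
Since $\sum|I_n|\le1/\theta$, we obtain $M_n\le K\|w\|d(a,b)$ for all $n$. Letting $n\to\infty$ proves (8).

5) *Small sections of the norm are almost centrally symmetric.*

Fix a unit vector $e$ and a two-dimensional subspace $Y\subset\ker Je$. This is where $\dim X\ge3$ is used. For $c\in e+Y$ with $\|c-e\|\le1/4$, define
$$g_c(u)=d(c,c+u),\quad u\in Y.$$
This is a strictly convex $C^1$ function with minimum $g_c(0)=0$.

For each $s\in(0,1/4]$, it has a positive lower bound on $\{\|u\|=s\}$ that is independent of $e,Y,c$. To see this, let $\hat c,\hat v$ be the normalizations of $c$ and $v=c+u$. From $\langle Je,c\rangle=\langle Je,v\rangle=1$ we get $\|u\|\le6\|\hat c-\hat v\|$. Also $g_c(u)\ge2-\|\hat c+\hat v\|$, so uniform convexity gives the bound.

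For small $\delta>0$, let $S_\delta=\{g_c\le\delta\}$ and let $\Gamma_\delta$ be its boundary in $Y$. Let $R_\delta$ and $r_\delta$ be the largest and smallest norms of points of $\Gamma_\delta$. Then $r_\delta\ge\delta/2$, and $R_\delta\to0$ uniformly in $e,Y,c$ as $\delta\to0$. The closed convex curve $\Gamma_\delta$ is $C^1$ and has length at most $KR_\delta$.

For $u\in\Gamma_\delta$, define $\lambda(u)>0$ by $-\lambda(u)u\in\Gamma_\delta$. We claim that there is $\delta_0>0$, independent of $e,Y,c$, such that

$$|\log\lambda(u)|\le KR_\delta\le\log2,\quad u\in\Gamma_\delta,\ \delta\le\delta_0.\tag{9}$$

The function $\lambda$ is $C^1$ by the implicit function theorem. It takes reciprocal values at $u$ and $-\lambda(u)u$, so it equals 1 somewhere.

Parametrize $\Gamma_\delta$ by arc length, with unit tangent $w=\dot u$. At a point where $1/3\le\lambda\le3$, put
$$a=c-\lambda u,\qquad b=c+u,\qquad\mu=\langle jc-ja,u\rangle>0,\qquad\nu=\langle jb-jc,u\rangle>0.$$
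The equalities $g_c(u)=g_c(-\lambda u)=\delta$ give $d(a,b)=(1+\lambda)\mu$ and $d(b,a)=(1+\lambda)\nu$. Differentiating the same equalities gives
$$\langle jb-jc,w\rangle=0,\qquad\langle ja-jc,w\rangle=\mu\dot\lambda/\lambda.$$
Consequently $w'=w+\tau u$ belongs to $\ker(ja-jb)$ for
$$\tau=\frac{\mu}{\mu+\nu}\,\frac{\dot\lambda}{\lambda}.$$

The point $c$ lies in the middle half of $[a,b]$. So (8) applies to both orientations of this segment and yields
$$|\tau|\nu\le K\|w'\|\min\{\mu,\nu\}.$$
In particular $\|w'\|\le1+KR_\delta\|w'\|$, so $\|w'\|\le2$ when $\delta_0$ is small. It follows that
$$|\dot\lambda/\lambda|=|\tau|\nu\,\frac{\mu+\nu}{\mu\nu}\le K.$$
Integrate from a point where $\lambda=1$. For small $\delta_0$ the curve is too short for $\lambda$ to leave $[1/2,2]$, and (9) follows.

We shall use (9) as follows. Let $[a,b]\subset e+Y$ be a nondegenerate segment within distance $1/4$ of $e$. Its *mean value point* is the interior point $c$ with $\|b\|-\|a\|=\langle jc,b-a\rangle$. The vectors $a-c$ and $b-c$ lie on the same level curve of $g_c$, at a level $\delta\le2\|a-b\|$. If $\|a-b\|\le\delta_0/2$, then (9) applies to the ratio $\|a-c\|/\|b-c\|$.

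6) *There is $\delta_1>0$, independent of $e,Y,c$, such that $R_\delta\le Kr_\delta$ whenever $\|c-e\|\le1/8$ and $\delta\le\delta_1$.*

Choose $\delta_1\le\delta_0$ so that always $R_{\delta_1}\le\min\{1/8,\ell,\delta_0/2\}$. Let $0\ne u\in S_{\delta_1}$. By (9), the mean value point of $[c,c+u]$ is $c+\tau u$ with $\tau\le2/3$. The convex function $s\mapsto g_c(su)$ has derivative $g_c(u)$ at $\tau$. Hence $g_c(3u/4)\ge g_c(u)/12$. Applying this three times gives

$$g_c(u/2)\ge12^{-3}g_c(u).\tag{10}$$

If $w$ is a unit tangent to $\Gamma_\delta$ at $u$, then (8), with $a=c$, $b=c+u$ and $t=1/2$, gives
$$|\langle j(c+u/2)-jc,w\rangle|\le K\delta.$$
Thus the oscillation of $g_c$ on $\frac12\Gamma_\delta$ is at most $KR_\delta\delta$. Let $\delta'$ be its minimum on that curve. By (10) and convexity, $12^{-3}\delta\le\delta'\le\delta/2$. Therefore $\delta'\le g_c\le(1+KR_\delta)\delta'$ on $\frac12\Gamma_\delta$, and convexity gives
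$$S_{\delta'}\subset\tfrac12S_\delta\subset(1+KR_\delta)S_{\delta'}.$$

Define $\delta_{n+1}=\delta_n'$ for $n\ge1$. Then $\delta_n\to0$, and
$$R_{\delta_{n+1}}\le\frac{R_{\delta_n}}2,\qquad r_{\delta_{n+1}}\ge\frac{r_{\delta_n}}{2(1+KR_{\delta_n})}.$$
The product $\prod_n(1+KR_{\delta_n})$ is uniformly bounded, and $r_{\delta_1}\ge\delta_1/2$. Hence $R_{\delta_n}\le Kr_{\delta_{n+1}}$. Since the sets $S_\delta$ are nested, the claim follows for every $\delta\le\delta_1$.

7) *For unit vectors $e$ and $h\in\ker Je$, the function $N(s)=\|e+sh\|$ is $C^2$ on $I=[-1/12,1/12]$. Moreover, $N''$ is $K$-Lipschitz and $K^{-1}\le N''\le K$ there.*

Choose $Y$ containing $h$. Let $|s|\le1/10$, let $t>0$ be small, and let $e+\xi h$ be the mean value point of $[e+(s-t)h,e+(s+t)h]$. The corresponding level curve has $r_\delta\le2t$, so $R_\delta\le Kt$ by step 6. Now (9) gives $|\xi-s|\le Kt^2$. As $F=N'$ is increasing,

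$$F(s-Kt^2)\le\frac1{2t}\int_{s-t}^{s+t}F(\sigma)\,d\sigma\le F(s+Kt^2).\tag{11}$$

These inequalities are linear in $F$ and invariant under translation. They therefore hold on $I$ for the convolutions $F_\eta$ of $F$ with nonnegative mollifiers of small support. Expanding at $t=0$ gives
$$|F_\eta''|\le6KF_\eta'.$$
Also $F_\eta'>0$, because $F$ is strictly increasing. So the functions $\log F_\eta'$ are uniformly Lipschitz on $I$.

As $\eta\to0$, the integral $\int_IF_\eta'$ tends to $F(1/12)-F(-1/12)$. This number is at most 2, and it has a uniform positive lower bound by the lower bound for $g_e$ in step 5. Hence the functions $F_\eta'$ are uniformly bounded above, bounded away from zero, and Lipschitz. The Arzelà–Ascoli theorem proves the claim.

8) *The space $X$ is regular.*

Let $f=\frac12\|\cdot\|^2$. For unit vectors $e,v$, write $v=\tau e+\sigma h$, where $\tau=\langle Je,v\rangle$, $0\le\sigma\le2$, and $h\in\ker Je$ is a unit vector. For $|s|\le1/50$,
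$$f(e+sv)=\frac12(1+\tau s)^2\,N\!\left(\frac{\sigma s}{1+\tau s}\right)^2.$$
By step 7, the second derivative of this function is bounded and Lipschitz, with uniform constants. Its value at zero is $\tau^2+\sigma^2N''(0)\ge K^{-1}$, because $|\tau|+\sigma\ge1$. By homogeneity, along every segment in $A$ parametrized by arc length, $f$ has a $K$-Lipschitz second derivative with values in $[K^{-1},K]$.

Let $E$ be a finite-dimensional subspace containing $e$, and mollify $f|_E$. On the ball of radius $1/4$ about $e$, the mollifications satisfy
$$K^{-1}\|v\|^2\le D^2f_\eta[v,v]\le K\|v\|^2,\qquad|D^3f_\eta[v,v,v]|\le K\|v\|^3.$$
Polarization bounds the multilinear norms of $D^2f_\eta$ and $D^3f_\eta$ independently of $E$. Passing to the limit, $f|_E$ has a Lipschitz Hessian on this ball, with all constants independent of $E$.

These Hessians agree on intersections of subspaces. They thus define bounded symmetric forms $H_x$ on $X$ that satisfy $H_x(v,v)\ge K^{-1}\|v\|^2$ and are $K$-Lipschitz in $x$ for $\|x-e\|<1/4$. Taking $E\ni e,u,v$, we obtain
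$$|\langle J(e+u)-Je,v\rangle-H_e(u,v)|\le K\|u\|^2\|v\|,\quad\|u\|<1/4.$$
Hence $J$ is Fréchet differentiable at $e$, with derivative $H_e$. The local Lipschitz bound and boundedness make $J'$ Lipschitz on the whole sphere. Thus $X$ is regular. $\square$

Regularity is not enough when the starting point is unrestricted.

**Theorem 2** Fix the weights. The Assertion is true if and only if $X$ is a Hilbert space or $\alpha_n=1$ for all $n$. In every other case, there are an admissible problem with compact $C$ and exactly one solution, and a point $x_0\in C$, for which some $C_n$ is empty.

**Proof** 1) *Sufficiency.*

In a Hilbert space, $V_2(\cdot,q)=\|\cdot-q\|^2$ is convex. If all weights equal 1, then $y_n=Gx_n$. In both cases (5) gives $VI(C,T)\subset C_n$ for all $n$, and Lemma 3 applies.

2) *Let $0<\alpha<1$. Suppose that $J((1-\alpha)x+\alpha z)$ lies on the line through $Jx$ and $Jz$ whenever $\langle Jx-Jz,z\rangle>0$. Then $X$ is a Hilbert space.*

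Let $u,v$ be linearly independent, and let $t_0$ minimize $\|u+tv\|$. Take $s<t$ in a compact subinterval of $(t_0,\infty)$, and put $z=u+sv$ and $x=u+tv$. Then
$$\langle Jx-Jz,z\rangle=\|z\|(\|x\|-\|z\|)-\|x\|\,d(x,z).$$
The first term is at least a fixed positive multiple of $t-s$, while $d(x,z)=o(t-s)$ uniformly. So the hypothesis applies to all sufficiently short subsegments.

By repeated subdivision and continuity, $J$ maps each such subsegment into a line. Since $J$ is injective, overlapping subsegments give the same line. Thus $\{J(u+tv):t\ge t_0\}$ lies on a line, whose direction is $\lim_{t\to\infty}J(u+tv)/t=Jv$.

The same argument applies for $t\le t_0$, and both lines pass through $J(u+t_0v)$. Hence $J(u+v)\in Ju+\mathbb RJv$. By symmetry, $J(u+v)\in Jv+\mathbb RJu$ as well. As $Ju$ and $Jv$ are independent, $J(u+v)=Ju+Jv$. So $J$ is linear, and $\|u\|^2=\langle Ju,u\rangle$ satisfies the parallelogram law.

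3) *Necessity.*

Suppose that $X$ is not a Hilbert space and $\alpha=\alpha_k<1$. By step 2, there are $x,z$ such that, in the notation of Lemma 4, $\langle\phi,z\rangle>0$ and $Jx-Jy\notin\mathbb R\phi$. Choose a nonzero $q\in\ker\phi$ with $2\langle Jx-Jy,q\rangle>\|x\|^2-\|y\|^2$. Then (6) holds.

Apply Lemma 4 with the compact set $C=\overline{\operatorname{conv}}(\gamma([0,1])\cup\{q\})$. On the arc we have $\langle\phi,\cdot\rangle\ge\langle\phi,z\rangle>0$. Hence $C\cap\ker\phi=\{q\}$, so $q$ is the only solution, and $q\notin C_{k+1}$. If all the $C_n$ were nonempty, compactness and Lemma 3 would give a solution in their intersection. This is impossible. $\square$

The restriction on the dimension in Theorem 1(b) is necessary, by the next theorem and Example 2.

**Theorem 3** Let $\dim X=2$, and suppose that $J$ is continuously differentiable on $X\setminus\{0\}$ with positive definite derivative. Then the conclusion of Theorem 1(a) holds for all weights.

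**Proof** We follow step 1 of Theorem 1, with $q=\bar x$ of norm one. It suffices to prove $V_2(x+sh,q)\le V_2(x,q)$ for $x\in C\cap W$, $h=Gx-x$ and $0\le s\le1$.

Put $\Delta(u)=\operatorname{dist}(u,\mathbb Rq)$ and $M=\|h\|(\|h\|+\Delta(x))$. The symbols $o(\cdot)$ below refer to $\rho\to0$. They are uniform because the unit sphere is compact.

For $u$ near $q$, write $u=\mu q+b$ with $\|b\|=\Delta(u)$. Comparing
$$Ju=\mu Jq+J'(q)b+o(\|b\|)\quad\text{and}\quad Ju=\mu J'(u)q+J'(u)b$$
gives $J'(u)q=Jq+o(\Delta(u))$. Therefore $\Phi(s)=V_2(x+sh,q)$ satisfies
$$\Phi'(s)=2\langle J(x+sh)-Jq,h\rangle+o(M).$$
The first term is nondecreasing in $s$, so

$$\Phi(s)-\Phi(0)\le s\big(\Phi(1)-\Phi(0)+o(M)\big).\tag{12}$$

Let $\phi,z$ be as in Lemma 2, so that $z\in W$. Near $q$, the quantities $V_2(u,v)$, $\|Ju-Jv\|^2$ and $\|u-v\|^2$ are comparable. By (ii), $V_2(Gx,x)\le V_2(z,x)$, and hence $\|h\|\le K\|x-z\|$. In dimension two, Cramer's rule gives
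$$\|\phi\|\Delta(z)\le K(|\langle\phi,z\rangle|+|\langle\phi,q\rangle|).$$
By (5),
$$\Phi(0)-\Phi(1)\ge K^{-1}\|x-z\|\big(\|x-z\|+\Delta(z)\big)\ge K^{-1}M,$$
with constants depending only on $X$. The right side of (12) is therefore nonpositive for small $\rho$. $\square$

**Example 1** Let $1<p<\infty$ and $p\ne2$. At $s=0$, the second derivative of $(1+|s|^p)^{2/p}$ either vanishes or does not exist. Hence Theorem 1(b) applies to every $L^p$ space of dimension at least three.

In $\ell_p^3$ the violation of $(Q_\epsilon)$ is explicit. For small $s>0$, take
$$x=(1+s^p)(1,s,0),\qquad z=(1,0,s),\qquad v=z\pm\sqrt s\,(0,1,1+s^p).$$
Then $Jx-Jz$ is a multiple of $(s,1+s^p,-1)$, so it annihilates $z$ and $v$. With $y=(1-\alpha)x+\alpha z$, we have $\|x\|^2-\|y\|^2=O(s^p)$, whereas
$$\langle Jx-Jy,v\rangle=\pm\big(1-\alpha^{p-1}-(1-\alpha)^{p-1}\big)s^{p-1/2}+O(s^p).$$
Choose the sign that makes the leading term positive. Although $\|x-v\|=O(\sqrt s)$, this single cut removes every point $tv$ with $t\ge K\sqrt s$.

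**Example 2** Give $\mathbb R^n$, $n\ge2$, the non-Hilbert norm $(\|x\|_2^p+\|x\|_p^p)^{1/p}$ with $p>2$. Away from zero, its square has a continuous positive definite Hessian, which is locally Lipschitz exactly when $p\ge3$.

Fix weights that are not all equal to 1. For $n\ge3$, the conclusion of Theorem 1(a) holds when $p\ge3$, and that of Theorem 1(b) holds when $2<p<3$. For $n=2$, the conclusion of Theorem 1(a) holds for every $p>2$, by Theorem 3. By Theorem 2, the unrestricted Assertion fails in all these spaces.
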